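\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,hyperref}
\allowdisplaybreaks

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\CCV}{\mathrm{CCV}}
\newcommand{\CBR}{\mathrm{CBR}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bR}{\mathbb{R}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Instance-Optimal Dynamic Regret for Online Omniprediction\\ with Long Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that in online learning with long term constraints, prediction can be separated from decision making at almost no cost. Take any finite collection of decision makers, each with her own action set, utility, $J$ constraints and subadditive benchmark. Suppose that one of them, acting alone with unlimited memory and computation, can guarantee a concave dynamic regret bound $\rho(k)$ against benchmarks with $k$ pieces, while keeping her constraint violation below $V$ on $O(J\log T)$ subsequences. For any given $k$, she then obtains regret $O(\rho(k)\log T)$ and violation $O(JV)$, up to additive $\tilde O(\sqrt{kT})$ terms, by keeping no state and solving a one-round optimization problem defined by a public prediction. One sequence of predictions does this for all of the decision makers at once, so each receives her own minimax rate, whatever it happens to be. The proof also gives a formula for that rate. If violation is controlled only marginally, then state does help: with one constraint, giving it up turns regret $\rho$ into $\sqrt{T\rho}$ in the worst case, and this is tight up to a logarithmic factor.
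\end{abstract}

\section{Introduction}

A decision maker with long term constraints picks an action $a_t\in\cA$ on each of $T$ rounds, and then sees an outcome $y_t$ chosen by an adversary. She earns $u(a_t,y_t)\in[0,1]$ and incurs $J$ costs $c_j(a_t,y_t)\in[-1,1]$. On a set $S$ of rounds, her cumulative constraint violation and her regret are
\[
\CCV(S)=\max_{j\in[J]}\sum_{t\in S}c_j(a_t,y_t),\qquad
\Reg(S)=B(z_S)-\sum_{t\in S}u(a_t,y_t),
\]
where $B(z_S)$ is a benchmark computed in hindsight from the data of those rounds. \citet{MTY09} proved that the best action that is feasible on average is too strong a benchmark, and several substitutes are in use. The most common is the best action that is feasible on every round of $S$. A \emph{dynamic regret} bound lets the benchmark be chosen afresh $k-1$ times. It asks that
\[
\sum_{i=1}^k\Reg(I_i)\le\rho(k)\quad\text{for every partition of the rounds into intervals } I_1,\dots,I_k .
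\]

Algorithms for this problem usually carry state, such as queues, multipliers or lists of discarded actions. \citet{BLR25a} proposed an \emph{omniprediction} version, in which one forecaster broadcasts a prediction $p_t$ to many decision makers. \citet{BLR25b} then showed that these agents need no state. It is enough that each plays the best action that $p_t$ declares feasible. For finite $\cA$, they obtain dynamic swap regret $\tilde O(|\cA|\sqrt{kT})$ against actions that are feasible with a margin. Without a margin they obtain regret $\tilde O(|\cA|kT^{2/3})$ and violation $\tilde O(T^{2/3})$.

These bounds leave open the question that motivates the model:
\begin{center}
\emph{What does an agent lose by discarding her own algorithm and trusting a public forecast?}
\end{center}
There is reason to expect a real loss. An algorithm with memory can spend its violation on the rounds where it buys the most utility, while a stateless agent allows herself the same amount on every round. The forecast must also serve other agents with unrelated goals. We show that, in the subsequence model of \citet{BLR25b}, the loss is nonetheless small for \emph{every} agent. Appendix~\ref{app:related} discusses further related work and the origins of the tools we use.

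\subsection{Our Results}

\paragraph{Instance Optimality of Stateless Agents}
Suppose some algorithm designed for a single agent has a concave dynamic regret bound $\rho$, and has violation at most $V$ on each of $J\lceil\log_2T\rceil$ subsequences. Let the agent instead best respond to our predictions, with a feasibility tolerance $\eta\ge16JV/T$. Theorem~\ref{thm:main} gives her, for all $k$,
\[
\text{dynamic regret}\le4\rho(k)\log_2T+\tilde O\big(\sqrt{kT}+k/\eta\big),\qquad
\text{violation}\le\eta T+\tilde O\big(\sqrt T\big).
\]
Here $\tilde O$ hides only logarithms of $T$, $J$, the inverse failure probability, and the numbers of agents and subsequences. The bounds do not involve the number of actions or the dimension of the outcome. They hold for every subadditive benchmark, including feasible actions, feasible policies and the convex envelope of \citet{MTY09}. Thus a single-agent guarantee of this form, known or future, is also an omniprediction guarantee for stateless agents. Because of the additive terms, we make no optimality claim for rates below $\sqrt T$.

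\paragraph{A Formula for the Minimax Regret}
Up to similar losses, an agent's optimal regret is the largest expected advantage of the benchmark over the stateless rule, on a random sequence whose conditional means are announced (Corollary~\ref{cor:formula}). This extends the formula of \citet{AABR09} to long term constraints.

\paragraph{When State Does Help}
If the single-agent algorithm need only bound the running total of its signed costs, it can save on some rounds and spend on others. For one constraint we determine what this freedom is worth. Stateless agents still obtain regret $\tilde O(\sqrt{T\rho(k)})$, plus the additive terms above, and for some agents this cannot be improved (Appendix~\ref{app:marginal}).

\paragraph{Efficient Forecasters from Existing Algorithms}
Like that of \citet{BLR25b}, our forecaster knows the agents. In full generality it is not computationally efficient. We also give a polynomial time black-box version, which starts from any algorithm that bounds static regret and the positive part of its costs (Appendix~\ref{app:efficient}).

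\section{Model and Preliminaries}

We work in the model of \citet{BLR25b}, with more general actions and benchmarks. Let $T\ge2$. Features lie in a set $\cX$, outcomes in a compact set $\cY\subset\bR^d$, and predictions in $\cP=\mathrm{conv}(\cY)$. There is a finite set $\cN$ of agents. Each has an action set $\cA$, a utility $u:\cA\times\cP\to[0,1]$, constraints $c_1,\dots,c_J:\cA\times\cP\to[-1,1]$, and a benchmark $B$.

\begin{assumption}\label{ass:convex}
The set $\cA$ is a compact convex subset of a Euclidean space. The functions $u$ and $c_j$ are continuous, and affine in their second argument. In the first argument, $u$ is concave and each $c_j$ is convex.
\end{assumption}

\begin{remark}
An agent with finitely many actions is modeled by letting $\cA$ be her mixed actions. If $\cY$ consists of the standard basis vectors, then predictions are distributions, and the dependence of $u$ and $c_j$ on the outcome is unrestricted.
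\end{remark}

Round $t\in[T]$ proceeds as follows.
\begin{enumerate}
\item Knowing the history, the adversary announces $x_t\in\cX$ and privately fixes $y_t\in\cY$, possibly at random.
\item The forecaster draws a prediction $p_t\in\cP$ and broadcasts it.
\item Every agent selects an action $a_t$, and then $y_t$ is revealed.
\end{enumerate}
We write $z_t=(x_t,y_t)$, and $z_S$ for the sequence $(z_t)_{t\in S}$.

Guarantees are sought on a finite collection $\cS$ of subsequences. Each $S\in\cS$ is specified by a function $h_S(t,x,p)\in[0,1]$. Round $t$ belongs to $S$ with probability $h_S(t,x_t,p_t)$, independently of $y_t$, and the forecaster sees whether it does. We need fractional values and dependence on $p$ only for swap regret. For a failure probability $\delta$, we write
\[
L=\ln\big(J|\cN||\cS|T/\delta\big).
\]

\begin{definition}[Benchmark]
A benchmark is a map $B$ from finite sequences over $\cX\times\cY$ to $\bR\cup\{-\infty\}$ that is $0$ on the empty sequence, is at most $1$ on sequences of length one, and is subadditive:
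\[
B(z_{S\cup S'})\le B(z_S)+B(z_{S'})\quad\text{for every sequence $z$ and all disjoint } S,S'.
\]
\end{definition}

The sets $S$ and $S'$ may interleave. The standard example is
\[
B(z_S)=\sup\Big\{\sum_{t\in S}u(a,y_t)\;:\;a\in\cA,\ c_j(a,y_t)\le0\text{ for all }t\in S,\ j\in[J]\Big\},
\]
with $\sup\emptyset=-\infty$. It is subadditive because a comparator that is feasible on a sequence is feasible on its parts. The same holds if we impose a margin, or replace actions by policies $\cX\to\cA$ or by action sequences of bounded path length. Two further examples are a fixed fraction of the unconstrained optimum, and $|S|$ times a convex function $f\le1$ of the average outcome. The last of these includes the benchmark of \citet{MTY09}.

We next describe what an agent can do on her own. In the \emph{stand-alone problem} there is no forecaster, and the agent may run any deterministic online algorithm. There are $J\lceil\log_2T\rceil$ \emph{marked} subsequences. Along with $x_t$, the adversary announces which of them contain round $t$.

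\begin{definition}[Attainable Guarantee]\label{def:attainable}
Let $\rho:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, and let $V\ge1$. The pair $(\rho,V)$ is attainable for an agent if some stand-alone algorithm satisfies, on every input and for every $n\le T$:
\begin{enumerate}
\item $\sum_{i=1}^k\Reg(I_i)\le\rho(k)$ for every $k$ and every partition of $[n]$ into intervals $I_1,\dots,I_k$;
\item $\CCV(S\cap[n])\le V$ for every marked subsequence $S$.
\end{enumerate}
\end{definition}

For the standard benchmark, the first condition bounds dynamic regret against feasible action sequences with $k-1$ changes. Regret $R$ on every interval implies it with $\rho(k)=kR$. The second condition follows from a bound $\sum_t\max\{c_j(a_t,y_t),0\}\le V$ on \emph{hard} violation, the measure used by \citet{SV24}. Note that it is required on all inputs, including those with $B=-\infty$.

\begin{remark}\label{rem:random}
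Allowing randomized algorithms changes nothing. Suppose each inequality in Definition~\ref{def:attainable} holds in expectation on every fixed input. By Jensen's inequality, it also holds for the deterministic algorithm that plays the expected action.
\end{remark}

\section{Proposed Approach and Main Guarantees}

The proof has two halves, joined by an unconstrained learning problem in which violation can be bought at announced prices. We first show that learners for this problem can be combined into one forecaster. We then show that every attainable guarantee yields such a learner.

\subsection{A Stateless Decision Rule}

Each agent fixes a tolerance $\eta\in[1/T,1]$ and plays $a_t=\CBR_\eta(p_t)$. This is the relaxed rule of \citet{BLR25b}, applied to a convex action set.

\begin{definition}[Constrained Best Response]
Let
\[
v_\eta(p)=\max\{u(a,p):a\in\cA,\ c_j(a,p)\le\eta\text{ for all }j\in[J]\},
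\]
and let $\CBR_\eta(p)$ be a fixed maximizer. The agent is $\eta$-satisfiable if this program is feasible for all $p\in\cP$.
\end{definition}

The rule does not depend on the benchmark. Satisfiability will turn out to follow from attainability (Lemma~\ref{lem:satisfiable}). For $\lambda\in\bR^J_{\ge0}$, we write the Lagrangian as
\[
G_\gamma(b,\lambda,y)=u(b,y)-\sum_{j=1}^J\lambda_j\big(c_j(b,y)-\gamma\big).
\]

\begin{lemma}\label{lem:prices}
Let $\gamma>0$, and suppose the agent is $\gamma/2$-satisfiable. For every $p\in\cP$ there is a price vector $\lambda_\gamma(p)\ge0$ with $\|\lambda_\gamma(p)\|_1\le2/\gamma$ such that $G_\gamma(b,\lambda_\gamma(p),p)\le v_\gamma(p)$ for all $b\in\cA$.
\end{lemma}
\begin{proof}
The convex program defining $v_\gamma(p)$ is strictly feasible, so it has a Lagrange multiplier $\lambda$. Taking $b$ with all $c_j(b,p)\le\gamma/2$ gives $\|\lambda\|_1\gamma/2\le G_\gamma(b,\lambda,p)\le v_\gamma(p)\le1$.
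\end{proof}

\subsection{Predictions That Pass Price Tests}

The state that the agents give up is kept by the forecaster, in the following form.

\begin{definition}[Priced Learner]
Fix an agent with tolerance $\eta$. A priced learner is a deterministic online algorithm that on round $t$ is shown $x_t$ and a vector $\lambda_t\ge0$ with $\|\lambda_t\|_1\le2/\eta$, chooses $b_t\in\cA$, and then sees $y_t$. It is an $(R,r)$-priced learner if, on every input and for every $n\le T$,
\[
B(z_{[n]})\le\sum_{t=1}^n\min\big\{2,\;G_{\eta/2}(b_t,\lambda_t,y_t)\big\}+R+rn .
\]
\end{definition}

The cap at $2$ matters. The Lagrangian can have magnitude $1/\eta$, and treating it as a generic bounded variable would cost $1/\eta^2$ in regret. Balanced against violation $\eta T$, that would limit us to $T^{2/3}$ rates. With a cap from above, the cost falls to $1/\eta$.

A \emph{test} consists of a subsequence $S$ and a rule that, given the history and $x_t$, specifies a function $M_t:\cP\times\cP\to[0,4]$. We require that $M_t(p,y)$ is affine in $y$ and that $M_t(p,p)\le1$. No continuity in $p$ is needed. One can read $M_t$ as the return on a bet against the prediction. The next lemma is a version of defensive forecasting \citep{VTS05}, and we prove it in Appendix~\ref{app:forecaster}.

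\begin{lemma}\label{lem:defensive}
For any $H$ tests there is a forecaster such that, with probability at least $1-\delta$, every test satisfies
\[
\sum_{t\in S}\ln M_t(p_t,y_t)\le\ln(eH/\delta).
\]
\end{lemma}

We now build a test that profits whenever a priced learner earns more than the agent was predicted to earn.

\begin{lemma}\label{lem:test}
Suppose the agent is $\eta/2$-satisfiable, and let $0<\theta\le\eta/3$. Fix $p\in\cP$ and $b\in\cA$. Write $v=v_\eta(p)$, $\ell=\|\lambda_\eta(p)\|_1$ and $G(y)=G_{\eta/2}(b,\lambda_\eta(p),y)$, and define
\[
M(p,y)=\big(1-\kappa\,(2-G(y))\big)\,e^{\theta(2-v)-3\theta^2},\qquad
\kappa=\frac{1-e^{-\theta(2+\ell)}}{2+\ell}.
\]
Then $M(p,\cdot)$ is affine with values in $[0,4]$, $M(p,p)\le1$, and
\begin{equation}\label{eq:test}
\ln M(p,y)\ge\theta\big(\min\{2,G(y)\}-v\big)-3\theta^2\quad\text{for all }y\in\cP.
\end{equation}
\end{lemma}
\begin{proof}
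Since $\ell\eta/2\le1$, the number $w=2-G(y)$ lies in $[-\ell,2+\ell]$. The function $1-\kappa w$ is the chord of $e^{-\theta w}$ on $[0,2+\ell]$, and it exceeds $1$ for $w<0$. Hence $1-\kappa w\ge e^{-\theta\max\{w,0\}}$, which is \eqref{eq:test}. Also $\kappa\le\theta$ and $\theta\ell\le2/3$, so $M\le\frac53e^{2/3}<4$.

Lemma~\ref{lem:prices} gives $G(p)=G_\eta(b,\lambda_\eta(p),p)-\ell\eta/2\le v-\ell\eta/2$. Thus $2-G(p)\ge w_0$, where $w_0=2-v+\ell\eta/2\in[1,3]$. Using $\kappa\ge\theta-\theta^2(2+\ell)/2$, we get
\[
\kappa w_0\ge\theta w_0-\tfrac32\theta^2(2+\ell)
=\theta(2-v)-3\theta^2+\tfrac12\theta\ell(\eta-3\theta)
\ge\theta(2-v)-3\theta^2 .
\]
Since $1-\kappa(2-G(p))\le e^{-\kappa w_0}$, it follows that $M(p,p)\le1$.
\end{proof}

Our forecaster, \textsc{Priced-Prediction}, is given a priced learner for each agent. It keeps one copy of that learner for each $S\in\cS$. After a round $t\in S$, it updates this copy with $(x_t,\lambda_\eta(p_t),y_t)$. It runs Lemma~\ref{lem:defensive} with the following tests, for every agent, every $S\in\cS$, and every $\theta\in\Theta=\{2^{-i}:2\le i\le\lceil\log_2T\rceil+3\}$.
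\begin{enumerate}
\item A \emph{bias test} for each $f\in\{-u,c_1,\dots,c_J\}$, given by
\[
M_t(p,y)=1+\theta\big(f(\CBR_\eta(p),y)-f(\CBR_\eta(p),p)\big).
\]
\item If $\theta\le\eta/3$, a \emph{price test}. This is the function in Lemma~\ref{lem:test}, where $b$ is the action that the copy for $S$ would choose next if it were shown $(x_t,\lambda_\eta(p))$.
\end{enumerate}
The number $H$ of tests satisfies $\ln(eH/\delta)=O(L)$.

\subsection{Bounding the Constraint Violation and the Regret}

\begin{theorem}\label{thm:forecaster}
Suppose each agent is $\eta/2$-satisfiable, has an $(R,r)$-priced learner, and plays $\CBR_\eta(p_t)$. The parameters $\eta,R,r$ may differ between agents. With probability at least $1-\delta$, \textsc{Priced-Prediction} guarantees, for every agent and every $S\in\cS$,
\[
\CCV(S)\le\eta|S|+O\big(\sqrt{L|S|}\big),\qquad
\Reg(S)\le R+r|S|+O\big(\sqrt{L|S|}+L/\eta\big).
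\]
\end{theorem}
\begin{proof}
We work on the event of Lemma~\ref{lem:defensive}. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, the bias tests give
\[
\sum_{t\in S}\big(f(a_t,y_t)-f(a_t,p_t)\big)\le O(L/\theta)+4\theta|S|\quad\text{for all }\theta\in\Theta.
\]
The left side is also at most $2|S|$. Choosing $\theta$ within a factor of two of $\min\{1/4,\sqrt{L/|S|}\}$ shows that it is $O(\sqrt{L|S|})$. For $f=c_j$ this bounds the violation, because $c_j(a_t,p_t)\le\eta$. For $f=-u$ it gives
\begin{equation}\label{eq:bias}
\sum_{t\in S}v_\eta(p_t)\le\sum_{t\in S}u(a_t,y_t)+O\big(\sqrt{L|S|}\big).
\end{equation}

Let $b_t$ be the action of the copy of the priced learner for $S$. Its guarantee, followed by \eqref{eq:test}, gives
\begin{align*}
B(z_S)&\le R+r|S|+\sum_{t\in S}\min\big\{2,G_{\eta/2}(b_t,\lambda_\eta(p_t),y_t)\big\}\\
&\le R+r|S|+\sum_{t\in S}v_\eta(p_t)+O(L/\theta)+3\theta|S|
\end{align*}
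for every $\theta\in\Theta$ with $\theta\le\eta/3$. Take the largest such $\theta$ that is at most $\sqrt{L/|S|}$, and apply \eqref{eq:bias}.
\end{proof}

\subsection{Matching the Best Stand-Alone Algorithm}

It remains to construct priced learners. A stand-alone algorithm cannot be used as one directly. It may spend all of $V$ on a few early rounds, and at prices near $1/\eta$ this can cost $\Omega(T)$. We instead use it to prove an inequality about random sequences, and recover a learner from that inequality by duality.

\begin{lemma}\label{lem:satisfiable}
If $(\rho,V)$ is attainable, then the agent is $V/T$-satisfiable.
\end{lemma}
\begin{proof}
Any $p\in\cP$ is the mean of a finitely supported distribution on $\cY$. Feed the algorithm $T$ independent draws from it, with a constant feature and with every round marked. Then $a_t$ is independent of $y_t$. By convexity, $\bar a=\frac1T\sum_t\E[a_t]$ satisfies $c_j(\bar a,p)\le\frac1T\E\sum_tc_j(a_t,y_t)\le V/T$ for all $j$.
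\end{proof}

\begin{definition}[Process]
A process is a rule that, given the outcomes drawn so far, either stops or names a feature $x_t$ and a finitely supported distribution on $\cY$, from which $y_t$ is then drawn. We write $m_t$ for the mean of this distribution and $\tau$ for the number of rounds. The process has length at most $n$ if $\tau\le n$ always.
\end{definition}

The next lemma is the central step. It says that if any algorithm does well, then the stateless rule does well when it is told the true means. The idea is to keep only the rounds whose prices have roughly one size, and to replay them until they fill at least half of the horizon. On such an input, an algorithm gains little by moving violation between rounds.

\begin{lemma}\label{lem:replay}
Suppose $(\rho,V)$ is attainable, and $\rho(k)\le\alpha+\beta k$ for all $k$, where $\alpha,\beta\ge0$. Let $\gamma\ge8JV/T$. Then every process of length at most $T$ satisfies
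\[
\E\Big[B(z_{[\tau]})-\sum_{t=1}^\tau v_\gamma(m_t)\Big]\le4\beta\log_2T+\frac{2(\alpha+1)}T\,\E[\tau].
\]
\end{lemma}
\begin{proof}
\emph{Sorting the rounds by price.}
By Lemmas~\ref{lem:prices} and~\ref{lem:satisfiable}, the prices $\lambda_t=\lambda_\gamma(m_t)$ exist and satisfy $\|\lambda_t\|_1\le T/4$. Say that round $t$ has level $0$ if $\|\lambda_t\|_1\le1/T$, and level $i\ge1$ if $2^{i-1}/T<\|\lambda_t\|_1\le2^i/T$. There are at most $2\log_2T$ levels. Split each level in two according to whether $t\le\lceil T/2\rceil$. This gives at most $4\log_2T$ classes, each with at most $\lceil T/2\rceil$ rounds. The class of round $t$ is determined before $y_t$ is drawn.

Fix a class. Let $C$ be the random set of its rounds, and let $F=B(z_C)-\sum_{t\in C}v_\gamma(m_t)$. By subadditivity, it suffices to prove
\begin{equation}\label{eq:class}
\E[F]\le\beta+\frac{2(\alpha+1)}T\,\E|C|
\end{equation}
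and sum over the classes. We may assume that $\E|C|>0$ and $\E[F]>-\infty$. The process has finitely many trajectories, so $F$ is then bounded.

\emph{Replaying one class.}
Simulate independent copies of the process, one after another. Show the stand-alone algorithm only the rounds in the fixed class, and draw the other outcomes privately. Stop at the end of the first copy after which at least $T/2$ rounds have been shown. Let $K$ be the number of copies and $n$ the number of rounds shown. Then $T/2\le n\le2\lceil T/2\rceil-1\le T$, and $K$ is a stopping time with finite mean.

Index the shown rounds by $s\in[n]$, and let $a_s$ be the algorithm's actions. The marks on round $s$, specified below, depend only on $\lambda_s$. The nonempty copies partition $[n]$ into at most $K$ intervals. If $F_i$ is the value of $F$ in copy $i$, the regret guarantee therefore gives
\[
\sum_{i=1}^KF_i\le\alpha+\beta K+\sum_{s=1}^n\big(u(a_s,y_s)-v_\gamma(m_s)\big).
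\]
The event $\{s\le n\}$ and the values $a_s,\lambda_s,m_s$ are all determined before $y_s$ is drawn. At that moment, the conditional mean of $G_\gamma(a_s,\lambda_s,y_s)$ is $G_\gamma(a_s,\lambda_s,m_s)$, which is at most $v_\gamma(m_s)$. So the last sum has expectation at most $\E[Z]$, where
\[
Z=\sum_{s=1}^n\sum_{j=1}^J\lambda_{s,j}\big(c_j(a_s,y_s)-\gamma\big).
\]
Wald's identity now yields
\begin{equation}\label{eq:wald}
\E[K]\,\big(\E[F]-\beta\big)\le\alpha+\E[Z],\qquad \E[K]\,\E|C|=\E[n]\ge T/2 .
\end{equation}
Hence \eqref{eq:class} follows once we show that $Z\le1$.

\emph{Bounding the priced violation.}
At level $0$, we have $Z\le\sum_s\|\lambda_s\|_1\le1$ with no marks at all. At any other level there is a number $\Lambda$ with $\Lambda/2<\|\lambda_s\|_1\le\Lambda$ for all $s$. Let $q=\lceil\log_2T\rceil$, and expand
\[
\lambda_{s,j}/\Lambda=\sum_{i=1}^q2^{-i}\xi_{s,j,i}+e_{s,j},\qquad\xi_{s,j,i}\in\{0,1\},\quad0\le e_{s,j}\le1/T.
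\]
Place round $s$ in the marked subsequence $(j,i)$ exactly when $\xi_{s,j,i}=1$. Each marked subsequence has violation at most $V$, so $\sum_s\lambda_{s,j}c_j(a_s,y_s)\le\Lambda(V+1)\le2\Lambda V$ for every $j$. Therefore
\[
Z\le2J\Lambda V-\gamma\cdot\frac\Lambda2\cdot\frac T2\le0.\qedhere
\]
\end{proof}

We turn this inequality into an algorithm by following a value function. The cap in the definition of a priced learner costs nothing, because one round can raise the benchmark by at most $1$.

\begin{lemma}\label{lem:value}
Suppose the agent is $\eta/2$-satisfiable and $r\ge0$. If every process of length at most $T$ satisfies
\[
\E\Big[B(z_{[\tau]})-\sum_{t=1}^\tau v_{\eta/2}(m_t)\Big]\le R+r\,\E[\tau],
\]
then the agent has an $(R,r)$-priced learner.
\end{lemma}
\begin{proof}
Write $\gamma=\eta/2$, and let $\circ$ denote concatenation. For a sequence $h$ over $\cX\times\cY$ with $|h|\le T$, define
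\[
\Phi(h)=\sup\ \E\Big[B(h\circ z_{[\tau]})-\sum_{t=1}^\tau\big(v_\gamma(m_t)+r\big)\Big],
\]
where the supremum is over processes of length at most $T-|h|$. Then $B(h)\le\Phi(h)\le T$ and $\Phi(\emptyset)\le R$.

Suppose the learner has seen the sequence $h$, with $|h|<T$, and is shown $(x,\lambda)$. If $B(h)=-\infty$, then every extension of $h$ also has benchmark $-\infty$, and any action will do. Otherwise $\Phi(h)$ is finite, and we set
\[
g(y)=\Phi(h\circ(x,y))-\Phi(h)-r .
\]
This function has two properties.

First, $g\le1$. Indeed, subadditivity gives $B(h\circ(x,y)\circ z)\le B(h\circ z)+1$ for all $z$, and any process allowed after $h\circ(x,y)$ is allowed after $h$.

Second, let $D$ be a finitely supported distribution on $\cY$ with mean $m$. One process allowed after $h$ names $(x,D)$ and then continues nearly optimally. Hence
\[
\E_{y\sim D}[g(y)]\le v_\gamma(m)\le\max_{b\in\cA}\ \E_{y\sim D}\big[G_\gamma(b,\lambda,y)\big],
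\]
where the last step takes $b=\CBR_\gamma(m)$.

The function $G_\gamma$ is continuous and concave in $b$. By the minimax theorem, for every finite set of outcomes on which $g$ is finite, some $b$ satisfies $G_\gamma(b,\lambda,y)\ge g(y)$ on that set. These conditions define closed subsets of the compact set $\cA$, so one $b$ satisfies them for all $y\in\cY$. The learner plays this $b$.

Together with the first property, we have $g(y)\le\min\{2,G_\gamma(b,\lambda,y)\}$. If $B(z_{[n]})>-\infty$, summing over the rounds gives
\[
B(z_{[n]})\le\Phi(z_{[n]})\le\Phi(\emptyset)+rn+\sum_{t=1}^n\min\{2,G_\gamma(b_t,\lambda_t,y_t)\}.\qedhere
\]
\end{proof}

We can now state and prove the main result.

\begin{theorem}[Instance Optimality]\label{thm:main}
Let $\cN$ be a finite set of agents and $\cS$ a finite collection of subsequences. Suppose each agent has an attainable pair $(\rho,V)$, and plays $\CBR_\eta(p_t)$ with $16JV/T\le\eta\le1$. The parameters $\rho,V,\eta$ may differ between agents. There is a single forecaster for which the following holds with probability at least $1-\delta$. For every agent, every $S\in\cS$, every $k$, and all pairwise disjoint $S_1,\dots,S_k\in\cS$,
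\begin{align*}
\CCV(S)&\le\eta|S|+O\big(\sqrt{L|S|}\big),\\
\sum_{i=1}^k\Reg(S_i)&\le4\rho(k)\log_2T+O\big(\sqrt{kTL}+kL/\eta\big).
\end{align*}
The hidden constants are absolute.
\end{theorem}
\begin{proof}
Empty subsequences have zero regret, so we may assume $k\le T$. Fix an agent and $k\in[T]$. Since $\rho$ is concave, nonnegative and nondecreasing, it has a supporting line $s\mapsto\alpha+\beta s$ with $\alpha,\beta\ge0$ and $\alpha+\beta k=\rho(k)$. The agent is $\eta/2$-satisfiable by Lemma~\ref{lem:satisfiable}. Lemma~\ref{lem:replay} with $\gamma=\eta/2$, followed by Lemma~\ref{lem:value}, gives an $(R,r)$-priced learner with
\[
R=4\beta\log_2T,\qquad r=2(\alpha+1)/T .
\]
Apply Theorem~\ref{thm:forecaster} with $T$ duplicates of each agent, one for each $k$. The duplicates play the same actions, and $L$ at most doubles. Summing the regret bound over $S_1,\dots,S_k$ and using $\sum_i|S_i|\le T$ gives
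\[
\sum_{i=1}^k\Reg(S_i)\le4\beta k\log_2T+2\alpha+2+O\big(\sqrt{kTL}+kL/\eta\big).
\]
The first two terms add up to at most $4\rho(k)\log_2T$.
\end{proof}

Balancing the tolerance puts the same additive term in both guarantees.

\begin{corollary}[Dynamic and Adaptive Regret]\label{cor:dynamic}
Let $\cS$ contain all intervals, and fix $k$. An agent with an attainable pair $(\rho,V)$ who uses $\eta=16JV/T+\sqrt{kL/T}\le1$ obtains, with probability at least $1-\delta$,
\[
\sum_{i=1}^k\Reg(I_i)\le O\big(\rho(k)\log T+\sqrt{kTL}\big),\qquad
\CCV(S)\le O\big(JV+\sqrt{kTL}\big)
\]
for all disjoint intervals $I_1,\dots,I_k$ and all $S\in\cS$. The case $k=1$ bounds adaptive regret.
\end{corollary}

The conclusion of Theorem~\ref{thm:main} covers more subsequences than its hypothesis does. In particular, it upgrades external regret to the dynamic swap regret of \citet{BLR25b}.

\begin{corollary}[Dynamic Swap Regret]
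Suppose an agent in Theorem~\ref{thm:main} has the standard benchmark and a finite set $\cA_0$ of pure actions. She samples one from $a_t$ on each round, in view of the forecaster. Then $\cS$ can be enlarged so that, with probability at least $1-2\delta$, she obeys the regret bound of that theorem with $k=|\cA_0|(\Delta+1)$ against every sequence of swap rules that changes $\Delta$ times and maps, on each interval of constancy, to actions feasible throughout that interval.
\end{corollary}
\begin{proof}
For each interval and each pure action, add to $\cS$ the rounds of that interval on which that action is sampled. The swap rules split $[T]$ into $k$ such subsequences, and earn at most $B(z_S)$ on each. By Azuma's inequality, sampling changes the agent's total utility by $O(\sqrt{TL})$.
\end{proof}

Finally, the two halves of the proof together characterize the stand-alone problem. Define
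\[
\Psi(\eta)=\sup\ \E\Big[B(z_{[\tau]})-\sum_{t=1}^\tau v_\eta(m_t)\Big],\qquad
R^*(V)=\inf\{R:(k\mapsto kR,\;V)\text{ is attainable}\},
\]
where the supremum is over processes of length at most $T$. The definition of $\Psi$ involves no algorithm.

\begin{corollary}[Minimax Formula]\label{cor:formula}
If $R^*(V)$ is finite, then
\[
\Psi(8JV/T)\le4R^*(V)\log_2T+2 .
\]
Conversely, let $L_0=\ln(JT)$. If $\eta\in[1/T,1]$ and the agent is $\eta/2$-satisfiable, then
\[
R^*\big(\eta T+O(\sqrt{TL_0})\big)\le\Psi(\eta/2)+O\big(\sqrt{TL_0}+L_0/\eta\big).
\]
\end{corollary}
\begin{proof}
The first claim is Lemma~\ref{lem:replay} with $\alpha=0$. For the second, Lemma~\ref{lem:value} gives a $(\Psi(\eta/2),0)$-priced learner. Treat the marks as extra features that $B$ ignores. Apply Theorem~\ref{thm:forecaster} to this agent alone, with $\delta=1/T$ and with $\cS$ consisting of the intervals and the prefixes of the marked subsequences. The failure event adds at most $1$ to each expected regret and violation. Now use Remark~\ref{rem:random}.
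\end{proof}

\appendix

\section{Additional Related Work}\label{app:related}

Constrained best response to a forecast goes back to \citet{MTY09}. They showed that, with calibrated forecasts, it asymptotically attains the convex envelope of the best feasible reward, and that with one constraint this envelope cannot be improved. That result concerns which benchmark can be reached in the limit. Ours concerns the finite-time rate at which an arbitrary subadditive benchmark is reached.

Much of the later single-agent work treats convex Lipschitz problems with queues or penalties \citep{NY17,SV24,YLL26}, and \citet{SS25} give dynamic regret bounds without a common feasible action. These are worst-case rates for a class of problems. Another line studies pacing, with comparators whose spending is balanced across time \citep{LDPSM19,BLMSX26}. Such benchmarks need not be subadditive, in which case our theorems do not apply to them.

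Omniprediction is due to \citet{GKRSW22}. For unconstrained agents, online guarantees were developed by \citet{KLST23}, \citet{NRRX23} and \citet{RS24}. \citet{OKK25} showed that, with binary outcomes, it can be achieved at nearly the rate of learning a single loss. \citet{FP26} give black-box reductions from online learning to multicalibration, and from multicalibration to $\Phi$-regret. \citet{FST26} use forecasts calibrated with respect to a Lagrangian in budgeted games.

Several of our tools are borrowed. Lemma~\ref{lem:defensive} combines defensive forecasting \citep{VTS05} with the randomized one-round step of \citet{FH21} and \citet{NRRX23}. That step is an expected variational inequality \citep{ZEVI25,FP26}. Describing minimax regret through stochastic processes follows \citet{AABR09} and \citet{RST11}, and deriving an algorithm from a value function follows \citet{RSS12}.

The closest work is \citet{BLR25b}, from which we take the model, the decision rule and the notion of dynamic swap regret. Their analysis counts the rounds on which each benchmark action is wrongly declared infeasible. Our price tests take the place of this count. To our knowledge, the comparison with every stand-alone algorithm, the replay argument of Lemma~\ref{lem:replay}, and the use of a capped Lagrangian in Lemma~\ref{lem:test} are new.

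\section{Analysis for Marginal Constraint Violation}\label{app:marginal}

Call $(\rho,V)$ \emph{marginally attainable} if Definition~\ref{def:attainable} holds with no marked subsequences, and with its second condition replaced by $\CCV([n])\le V$. The stand-alone algorithm may now cancel a cost on one round against a saving on any earlier round.

\begin{theorem}\label{thm:marginal}
Let $J=1$. Theorem~\ref{thm:main} holds for marginally attainable pairs, with the term $4\rho(k)\log_2T$ replaced by $O(\sqrt{T\rho(k)\log T})$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:satisfiable} uses only the total violation, so it still applies. In Lemma~\ref{lem:replay}, fix $\varepsilon\in(0,1]$ and define the levels using powers of $1+\varepsilon$ instead of powers of $2$. There are now at most $4\varepsilon^{-1}\log_2T$ classes, and \eqref{eq:wald} is unchanged. At level $0$ we still have $Z\le1$.

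At any other level, $\Lambda/(1+\varepsilon)<\lambda_s\le\Lambda$ for some $\Lambda$. Let $d_s=c_1(a_s,m_s)-\gamma$. Lemma~\ref{lem:prices} gives $\lambda_sd_s\ge u(a_s,m_s)-v_\gamma(m_s)\ge-1$, and so
\[
\lambda_sd_s=\Lambda d_s-(\Lambda/\lambda_s-1)\lambda_sd_s\le\Lambda d_s+\varepsilon .
\]
It follows that
\[
\E[Z]=\E\sum_{s=1}^n\lambda_sd_s\le\Lambda\,\E\big[\CCV([n])-\gamma n\big]+\varepsilon T\le\varepsilon T .
\]
As before, we obtain a priced learner, now with $R=4\beta\varepsilon^{-1}\log_2T$ and $r=2(\alpha+1)/T+2\varepsilon$. The leading term in the regret becomes $4\rho(k)\varepsilon^{-1}\log_2T+2\varepsilon T$. Take $\varepsilon=\sqrt{(1+\rho(k))\log_2T/T}$. If this exceeds $1$, the claimed regret bound is trivial.
\end{proof}

The square root cannot be avoided. In the next example, a queue earns utility by trading on fluctuations in the price.

\begin{proposition}
Let $Q\ge2$ divide $W$, with $Q^2\le W$. Set $T=W^2$ and $R=T/Q^2$. There is an agent with one constraint for which $(k\mapsto2kR,\sqrt T)$ is marginally attainable, and yet:
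\begin{enumerate}
\item on some input, $\CBR_\eta$ has $\Reg([T])\ge\frac14\sqrt{TR}-\frac12\eta T$, whatever the predictions are;
\item every attainable pair $(\rho,V)$ has $\rho(1)\ge\frac14\sqrt{TR}-V$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\cX=[T]$, $\cY=[0,1]$, $\cA=[-1,1]$, $u(a,y)=(1+ay)/2$ and $c_1(a,y)=a$. Let $\pi(x)=(x\bmod Q)/Q$. On a sequence of length $n$ with $y_t=\pi(x_t)$ for all $t$, set
\[
B=\frac n2+\frac{\mathrm{LIS}(x_1,\dots,x_n)}{4Q},
\]
where $\mathrm{LIS}$ is the length of the longest strictly increasing subsequence. On all other sequences set $B=-\infty$. Since $\mathrm{LIS}$ is subadditive, this is a benchmark.

\emph{The algorithm.}
Let $\sigma_t=\sum_{s<t}a_s$. Play $a_t=1$ if $\pi(x_t)>\sigma_t/W$, and $a_t=-1$ otherwise. The integer $\sigma_t$ increases only when it is below $W$, so $\CCV([n])\le W$.

To bound the regret on $[n]$, we may assume $y_t=\pi(x_t)$ for all $t\le n$. We have $a_ty_t=|y_t-\sigma_t/W|+a_t\sigma_t/W$ and $\sum_{t\le n}a_t\sigma_t=(\sigma_{n+1}^2-n)/2$. The total utility is therefore at least
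\[
\frac n2+\frac12\sum_{t\le n}|y_t-\sigma_t/W|-\frac W4 .
\]
Call round $t$ \emph{close} if $|y_t-\sigma_t/W|<1/(2Q)$. Every other round contributes at least $1/(4Q)$ to the middle term.

Partition $[n]$ into $k$ intervals, and select a longest increasing subsequence in each. We count the selected rounds that are close. Cut the intervals further at multiples of $W/Q$, which gives at most $k+QW$ pieces. Within a piece, $\sigma_t/W$ varies by less than $1/Q$, so its close rounds have at most two values of $\pi$. If the selected features in a piece span a range of length $s$, at most $2(s/Q+1)$ of them are close. The spans within one interval add up to at most $T$. So the count is at most $2kT/Q+2(k+QW)$, and the regret is at most
\[
\frac{2kT/Q+2k+2QW}{4Q}+\frac W4=\frac{kR}2+\frac k{2Q}+\frac{3W}4\le2kR .
\]

\emph{The lower bounds.}
On the input $x_t=t$, $y_t=\pi(t)$, the regret is $\frac14\sqrt{TR}-\frac12\sum_ta_ty_t$. The rule $\CBR_\eta$ always plays $a_t\le\eta$, which proves the first claim. For the second, mark the rounds by the binary digits of $y_t$, as in Lemma~\ref{lem:replay}. Then $\sum_ta_ty_t\le V+1\le2V$.
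\end{proof}

\section{Efficient Implementation}\label{app:efficient}

The only inefficient step behind Theorem~\ref{thm:main} is Lemma~\ref{lem:value}. For $\cY=[0,1]^d$, \textsc{Priced-Prediction} takes polynomial time per round, given the priced learners and a primal-dual solver for each agent's one-round program (see Appendix~\ref{app:forecaster}). We can bypass that lemma when the stand-alone algorithm spreads its violation evenly over time.

\begin{proposition}\label{prop:blackbox}
Let $c^+=\max\{0,c_1,\dots,c_J\}$ and $R,r,V_0\ge0$. Suppose a deterministic online algorithm satisfies
\[
\Reg([n])\le R+rn,\qquad\sum_{t=1}^nc^+(a_t,y_t)\le V_0+\eta n/4
\]
whenever $n\le T$ and $B(z_{[n]})>-\infty$. Then running $O(\log T)$ copies of it gives an $(R',r)$-priced learner with $R'=O(1+R\log T+V_0/\eta)$.
\end{proposition}
\begin{proof}
Assign levels to rounds by $\ell_t=\|\lambda_t\|_1$ as in Lemma~\ref{lem:replay}, and run one copy on each level. We may assume that the benchmark of the whole sequence is finite. By subadditivity, it is then finite on each level, and the total regret is at most $O(R\log T)+rn$. Since $\ell_t\eta/2\le1$,
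\[
\min\{2,G_{\eta/2}(b_t,\lambda_t,y_t)\}\ge u(b_t,y_t)-\ell_t\big(c^+(b_t,y_t)-\eta/2\big).
\]
The subtracted terms add up to at most $1$ on level $0$. On a level with $n'$ rounds and $\Lambda/2<\ell_t\le\Lambda$, they add up to at most $\Lambda(V_0+\eta n'/4)-\Lambda\eta n'/4=\Lambda V_0$. The values of $\Lambda$ sum to at most $8/\eta$.
\end{proof}

We give two examples. In both, the benchmark has zero margin and the agent is assumed to be $0$-satisfiable, for instance because she has a null action.

\paragraph{Finite Policy Classes}
Let $B$ be the utility of the best always-feasible policy in a finite class $\Pi$. Run exponential weights with rate $\theta=\eta/8$, delete a policy when it violates a constraint, and play the weighted average action. If $e_t$ is the fraction of weight deleted on round $t$, then $c^+(a_t,y_t)\le e_t$. The total weight is multiplied by at most $1+\theta u(a_t,y_t)+\theta^2-e_t$. Hence
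\[
\theta\,\Reg([n])+\sum_{t\le n}e_t\le\ln|\Pi|+\theta^2n .
\]
When $B$ is finite we have $\Reg([n])\ge-n$, so Proposition~\ref{prop:blackbox} applies with $R=\theta^{-1}\ln|\Pi|$, $r=\theta$ and $V_0=\ln|\Pi|$. For $2\le|\Pi|\le e^T$, take $\eta=\sqrt{\ln|\Pi|/T}$. Stateless agents then have dynamic regret $\tilde O(k\sqrt{T\ln|\Pi|})$ and violation $\tilde O(\sqrt{T\ln|\Pi|})$.

\paragraph{Convex Action Sets}
Suppose $\cA$ has bounded diameter, and $u$ and the $c_j$ are Lipschitz in the action. For convex Lipschitz losses and constraints with a common feasible action, \citet{SV24} give a deterministic gradient method with regret $O(\sqrt m)$ and hard violation $O(\sqrt m\log m)$ over $m$ rounds. Apply it to $-u$ and $\max_jc_j$, restarting every $m=\lceil T^{2/3}\rceil$ rounds. An unfinished block obeys the same bounds, as one sees by padding it with zero functions. Proposition~\ref{prop:blackbox} applies with $\eta=\Theta(\log m/\sqrt m)$, $R=O(\sqrt m)$, $r=O(1/\sqrt m)$ and $V_0=\eta m/4$. Stateless agents then have dynamic regret $\tilde O(kT^{2/3})$ and violation $\tilde O(T^{2/3})$, whatever the dimension of $\cA$.

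\section{The Defensive Forecasting Algorithm}\label{app:forecaster}

\begin{proof}[Proof of Lemma~\ref{lem:defensive}]
Let test $i$ have subsequence $S_i$ and functions $M^i_t$. Its wealth $w^i$ starts at $1$, and is multiplied by $M^i_t(p_t,y_t)$ after each round $t\in S_i$. On round $t$, form the average
\[
\bar M(p,y)=\frac{\sum_iw^i\big(1+h_{S_i}(t,x_t,p)\,(M^i_t(p,y)-1)\big)}{\sum_iw^i}.
\]
(If all wealths are zero, predict arbitrarily.) This function is affine in $y$, has values in $[0,4]$, and satisfies $\bar M(p,p)\le1$. Thus
\[
\bar M(p,y)\le1+\langle g(p),y-p\rangle,
\]
where $g(p)$ is its gradient in $y$ within the affine hull of $\cP$. Because the values are bounded, $\|g(p)\|_2\le\Gamma$ for a constant $\Gamma$ that depends only on $\cP$.

Let $D$ be the diameter of $\cP$, and let $n=\lceil(D\Gamma T)^2\rceil$. From any $p^{(1)}\in\cP$, iterate
\[
p^{(l+1)}=\mathrm{Proj}_\cP\Big(p^{(l)}+\frac D{\Gamma\sqrt n}\,g(p^{(l)})\Big).
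\]
The regret bound for online gradient ascent \citep{Z03} states that, for every $y\in\cP$,
\[
\frac1n\sum_{l=1}^n\langle g(p^{(l)}),y-p^{(l)}\rangle\le\frac{D\Gamma}{\sqrt n}\le\frac1T .
\]
The forecaster draws $p_t$ uniformly from $p^{(1)},\dots,p^{(n)}$. Whatever $y_t$ is, the total wealth grows in conditional expectation by a factor of at most $1+1/T$. Its final expectation is therefore at most $eH$. By Markov's inequality, every wealth is at most $eH/\delta$ with probability at least $1-\delta$.
\end{proof}

For $\cP=[0,1]^d$ we may take $D=\sqrt d$ and $\Gamma=4$, so each round evaluates every test at $O(dT^2)$ candidate predictions.

\end{document}
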